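\documentclass[onecolumn]{article}

\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\large\bfseries}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\xt}{\tilde{\mathbf{x}}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\vpi}{\boldsymbol{\pi}}
\newcommand{\DP}{\Delta_{\mathcal{P}}}
\newcommand{\DD}{\Delta_{\mathcal{D}}}
\newcommand{\mD}{m_{\mathcal{D}}}
\newcommand{\D}{\mathrm{D}}

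\title{\textbf{A short proof of stability and feasibility}\\
\textbf{for primal-dual evolutionary dynamics}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Primal-dual evolutionary dynamics enforce convex constraints on a population game by means of a second population, which prices the constraints. Martinez-Piazuelo, Quijano, and Ocampo-Martinez proved that the equilibria set of these dynamics is asymptotically stable. In this paper, we give a short, self-contained proof of their theorem. The matrix of switching rates that moves the players also moves their gains from switching, so the derivative of the classical Lyapunov function is a single application of the product rule. The same argument shows that equilibria exist and that the convergence is global. We also prove feasibility and optimality without saddle-point, duality, or fixed-point theorems. The original lower bound on the dual mass must be made strict for this purpose, as a two-strategy example shows. Furthermore, the feasibility proof applies to all contractive games.
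\end{abstract}

\section{Introduction}
Population games describe how a large number of players revise their strategies in response to payoffs \cite{sandholm}, and a basic question is whether the revisions lead to an equilibrium. For pairwise comparison dynamics, the author in \cite{smith} answered it in a traffic model by constructing a Lyapunov function. The authors in \cite{hs} extended that function to all impartial pairwise comparison protocols and all stable (contractive) games. Their argument was recast in terms of passivity and dissipativity in \cite{fox}, \cite{park}, and \cite{arcak}, and the author in \cite{zusai} interpreted the function as an aggregate of individual gains from switching.

To impose convex constraints at equilibrium, the authors in \cite{source} couple the game with a dual population (see \cite{equality} for a related treatment of equality constraints). Their main theorem \cite[Theorem 3.3]{source} states that, for concave potential games, the equilibria set of the coupled system is asymptotically stable whenever it is nonempty. They extend it beyond potential games in \cite[Corollary 3.1]{source}, and they treat existence and optimality of the equilibria in \cite[Theorem 3.2]{source}. The shortest earlier route to these results that we know of is to view the system as a two-population stable game, apply \cite[Theorem 7.1]{hs} or a passivity version of it, and then use Lagrangian duality. That route moves the Lyapunov computation into the cited theorem, and it needs a separate theorem for the existence of equilibria.

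The contribution of this paper is a simpler proof, which uses only calculus, compactness, and Picard's theorem. We write both populations as one equation $\dot{\z}=\Q^\top\z$, and observe that the gains $\vh$ and the payoffs $\vpi$ satisfy $\dot{\vh}=\Q\dot{\vpi}$ with the same matrix $\Q$. Hence,
\begin{equation*}
\frac{d}{dt}\,\z^\top\vh=\z^\top\Q\vh+\dot{\z}^\top\dot{\vpi},
\end{equation*}
and the signs of the two terms give both the existence and the global asymptotic stability of the equilibria. Feasibility follows by testing the equilibrium condition at a Slater point. The function $\z^\top\vh$ is the one of \cite{smith}, \cite{hs}, and \cite{source}, and the idea of working with the gain of each strategy is that of \cite{zusai}. What we simplify is the proof built on them, and Remarks \ref{rem:comparison} and \ref{rem:credit} say which steps are removed and which are inherited. Along the way, we correct a boundary case of \cite[Theorem 3.2]{source} and extend that theorem to contractive games, a question left open in \cite{source}.

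Section \ref{sec:model} recalls the model, and Section \ref{sec:analysis} contains the proofs. The main theorem is Theorem \ref{thm:stability}, which depends only on Lemmas \ref{lem:invariance} and \ref{lem:gains}. Section \ref{sec:examples} works out two examples, and Section \ref{sec:conclusion} closes the paper.

\section{Constrained population games and the primal-dual system}
\label{sec:model}
The model is that of \cite{source}. A primal population of mass $m_{\mathcal{P}}>0$ has strategies $\mathcal{S}=\{1,\dots,n\}$. A dual population of mass $\mD>0$ has strategies $\mathcal{C}_e=\mathcal{C}\cup\{0\}$, where $\mathcal{C}=\{1,\dots,q\}$ indexes the constraints. Their states lie in
\begin{equation*}
\DP=\Big\{\x\in\mathbb{R}^n_{\geq0}:\sum_{i\in\mathcal{S}}x_i=m_{\mathcal{P}}\Big\},\qquad
\DD=\Big\{\vmu\in\mathbb{R}^{q+1}_{\geq0}:\sum_{k\in\mathcal{C}_e}\mu_k=\mD\Big\}.
\end{equation*}
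The primal game is a map $\vf:\mathbb{R}^n_{\geq0}\to\mathbb{R}^n$, and the constraints are functions $g_k:\mathbb{R}^n_{\geq0}\to\mathbb{R}$, $k\in\mathcal{C}$. We set $g_0=0$ and $\vg=[g_k]_{k\in\mathcal{C}_e}$, and we denote the set of feasible states by
\begin{equation*}
\mathcal{F}=\{\x\in\DP: g_k(\x)\leq0,\ \forall k\in\mathcal{C}\}.
\end{equation*}

\noindent\textbf{Standing Assumption.} \textit{The game $\vf$ is of class $C^1$, and each $g_k$ is convex and of class $C^2$.}

\medskip
We treat the two populations together. Let $\mathcal{I}$ be the disjoint union of $\mathcal{S}$ and $\mathcal{C}_e$, and write $i\sim j$ when $i,j\in\mathcal{I}$ belong to the same population. With $\D$ denoting the Jacobian, the joint state and the joint payoff are
\begin{equation}
\label{eq:payoff}
\z=\begin{bmatrix}\x\\ \vmu\end{bmatrix}\in\Delta\triangleq\DP\times\DD,\qquad
\vpi=\vpi(\z)=\begin{bmatrix}\vf(\x)-\D\vg(\x)^\top\vmu\\ \vg(\x)\end{bmatrix}.
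\end{equation}
Each $j\in\mathcal{I}$ has a locally Lipschitz protocol $\rho_j:\mathbb{R}\to\mathbb{R}_{\geq0}$, not necessarily monotone, such that
\begin{equation}
\label{eq:sign}
\rho_j(\alpha)>0\iff\alpha>0.
\end{equation}
(The dual protocols are called $\phi_l$ in \cite{source}.) The primal-dual system is
\begin{equation}
\label{eq:system}
\dot z_i=\sum_{j\sim i}\big(z_j\rho_i(\pi_i-\pi_j)-z_i\rho_j(\pi_j-\pi_i)\big),\quad\forall i\in\mathcal{I},\qquad \z(0)\in\Delta.
\end{equation}
Equivalently, in terms of the rate matrix $\Q=\Q(\z)$,
\begin{equation}
\label{eq:Q}
\dot{\z}=\Q^\top\z,\qquad\text{where}\quad(\Q\mathbf{u})_i=\sum_{j\sim i}\rho_j(\pi_j-\pi_i)(u_j-u_i),\quad\forall\mathbf{u}\in\mathbb{R}^{\mathcal{I}}.
\end{equation}
The following hypotheses are used only where they are stated.

\begin{defn}[\cite{hs}]
The game $\vf$ is contractive if $(\x-\y)^\top(\vf(\x)-\vf(\y))\leq0$ for all $\x,\y\in\DP$.
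\end{defn}

\begin{assum}
\label{as:potential}
There is a concave $C^2$ function $p$ such that $\vf=\nabla p$.
\end{assum}

\begin{assum}
\label{as:slater}
There is a state $\xt\in\DP$ such that $\sigma\triangleq-\max_{k\in\mathcal{C}}g_k(\xt)>0$.
\end{assum}

\begin{rem}
\label{rem:contractive}
Assumption \ref{as:potential} gives the tangent inequality
\begin{equation}
\label{eq:tangent}
p(\y)-p(\x)\leq(\y-\x)^\top\vf(\x),\quad\forall\x,\y\in\DP.
\end{equation}
Adding to it the same inequality with $\x$ and $\y$ exchanged shows that $\vf$ is contractive. Assumption \ref{as:slater} is Slater's condition. Unlike \cite{source}, we allow $\xt$ to have zero entries.
\end{rem}

\section{Analysis of the primal-dual system}
\label{sec:analysis}
We begin by checking that the system is well posed. We then locate its equilibria, and finally prove that they exist and are globally asymptotically stable.

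\subsection{Invariance analysis}

\begin{lem}
\label{lem:invariance}
For each $\z(0)\in\Delta$, the system (\ref{eq:system}) has a unique solution, which stays in $\Delta$ for all $t\geq0$.
\end{lem}

\begin{proof}
Extend $\Q(\cdot)$ from $\Delta$ to $\mathbb{R}^{\mathcal{I}}$ by composing it with the nearest-point projection onto $\Delta$. The extension is bounded and Lipschitz, so (\ref{eq:Q}) has a unique global solution. Both masses are conserved, because $\Q$ annihilates the indicator vector of each population. For a large constant $c$, the vector $e^{ct}\z(t)$ solves a linear equation whose matrix $\Q(\z(t))^\top+c\mathbf{I}$ has nonnegative entries. The Picard iterates of that equation are nonnegative, and therefore so is $\z(t)$.
\end{proof}

\subsection{Equilibria set analysis}
Call $i\in\mathcal{I}$ a \textit{best reply} at $\z$ if $\pi_i=\max_{j\sim i}\pi_j$. The equilibria set is
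\begin{equation}
\label{eq:E}
\mathcal{E}=\{\z\in\Delta:\text{every $i$ with $z_i>0$ is a best reply at $\z$}\}.
\end{equation}
Equivalently, the state of each population maximizes, over its simplex, the inner product with its current payoff vector. This is the definition used in \cite{source}. The next result shows that a large dual mass forces the equilibria to solve the constrained game.

\begin{thm}
\label{thm:feasibility}
Let $\vf$ be contractive, let Assumption \ref{as:slater} hold, and suppose that
\begin{equation}
\label{eq:mass}
\sigma\mD>M\triangleq\max_{\w\in\mathcal{F}}\,(\w-\xt)^\top\vf(\w).
\end{equation}
Then, every $(\x,\vmu)\in\mathcal{E}$ satisfies $\x\in\mathcal{F}$ and $(\y-\x)^\top\vf(\x)\leq0$ for all $\y\in\mathcal{F}$.
\end{thm}

\begin{proof}
Let $v=\max_{k\in\mathcal{C}_e}g_k(\x)\geq0$. The primal equilibrium condition, the convexity of the $g_k$, and the dual equilibrium condition give, in this order,
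\begin{equation}
\label{eq:test}
(\x-\y)^\top\vf(\x)\geq\vmu^\top\D\vg(\x)(\x-\y)\geq\vmu^\top\big(\vg(\x)-\vg(\y)\big)=\mD v-\vmu^\top\vg(\y)
\end{equation}
for all $\y\in\DP$. The right-hand side is nonnegative for $\y\in\mathcal{F}$, so it remains to show that $v=0$.

Suppose that $v>0$. Then the strategy $0$ is not a best reply, so $\mu_0=0$, and (\ref{eq:test}) at $\y=\xt$ gives $(\x-\xt)^\top\vf(\x)\geq\mD(v+\sigma)$. Let $\theta=\sigma/(v+\sigma)\in(0,1)$ and $\w=\xt+\theta(\x-\xt)$. By convexity, $g_k(\w)\leq\theta v-(1-\theta)\sigma=0$ for all $k\in\mathcal{C}$, so $\w\in\mathcal{F}$. Since $\w-\xt$ is a positive multiple of $\x-\w$, contractivity yields
\begin{equation*}
(\w-\xt)^\top\vf(\w)\geq(\w-\xt)^\top\vf(\x)\geq\theta\mD(v+\sigma)=\sigma\mD,
\end{equation*}
which contradicts (\ref{eq:mass}).
\end{proof}

\begin{cor}
\label{cor:optimality}
Let Assumptions \ref{as:potential} and \ref{as:slater} hold, and let $p^*=\max_{\y\in\mathcal{F}}p(\y)$. If
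\begin{equation}
\label{eq:mass_potential}
\mD>\frac{p^*-p(\xt)}{\sigma},
\end{equation}
then $\x$ maximizes $p$ over $\mathcal{F}$ for every $(\x,\vmu)\in\mathcal{E}$. If $p$ is strictly concave on $\DP$, then equality is also allowed in (\ref{eq:mass_potential}).
\end{cor}

\begin{proof}
Let $\w$ attain $M$. By (\ref{eq:tangent}), $M\leq p(\w)-p(\xt)\leq p^*-p(\xt)$. If $p$ is strictly concave, then either the first inequality is strict, or $\w=\xt$ and $M=0<\sigma\mD$. Thus, (\ref{eq:mass}) holds under either hypothesis. Theorem \ref{thm:feasibility} and (\ref{eq:tangent}) give $\x\in\mathcal{F}$ and $p(\y)\leq p(\x)$ for all $\y\in\mathcal{F}$.
\end{proof}

\begin{rem}
In \cite[Theorem 3.2]{source}, equality is allowed in (\ref{eq:mass_potential}) for every concave $p$. Section \ref{sec:counterexample} shows that the statement is false in that boundary case. The remaining claim of that theorem, that $\mathcal{E}\neq\emptyset$, is proved below for every $\mD>0$. Moving toward a Slater point, as we did above, is a standard device in the theory of exact penalties and error bounds (see \cite{zangwill}, \cite{bertsekas}).
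\end{rem}

\subsection{Lyapunov stability analysis}
Define the vector of \textit{gains} $\vh=\vh(\z)$ by
\begin{equation}
\label{eq:h}
h_i=\sum_{j\sim i}\int_0^{\pi_j-\pi_i}\rho_j(\tau)\,d\tau,\quad\forall i\in\mathcal{I}.
\end{equation}
Along a solution, $\dot h_i=\sum_{j\sim i}\rho_j(\pi_j-\pi_i)(\dot\pi_j-\dot\pi_i)$. By (\ref{eq:Q}), this says that
\begin{equation}
\label{eq:key}
\dot{\vh}=\Q\dot{\vpi}.
\end{equation}
We need one more fact about the gains.

\begin{lem}
\label{lem:gains}
If $i$ is a best reply, then $h_i=(\Q\vh)_i=0$. Otherwise, $h_i>0>(\Q\vh)_i$.
\end{lem}

\begin{proof}
If $i$ is a best reply, then the integrals in (\ref{eq:h}) and the $i$-th row of $\Q$ vanish by (\ref{eq:sign}). Otherwise, let $b\sim i$ be a best reply, so that $h_i>0=h_b$. Within a population, $\pi_j>\pi_i$ implies $h_j\leq h_i$, since passing from $i$ to $j$ lowers every upper limit of integration. Hence, every term of $(\Q\vh)_i=\sum_{j\sim i}\rho_j(\pi_j-\pi_i)(h_j-h_i)$ is nonpositive, and the term $j=b$ is negative.
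\end{proof}

We can now prove the main theorem. It contains \cite[Theorem 3.3 and Corollary 3.1]{source}, without their hypothesis that $\mathcal{E}$ is nonempty. As in \cite{source}, stability is relative to $\Delta$.

\begin{thm}
\label{thm:stability}
Let Assumption \ref{as:potential} hold or, more generally, suppose that $\dot{\x}^\top\D\vf(\x)\dot{\x}\leq0$ along the solutions of (\ref{eq:system}). Then, $\mathcal{E}$ is nonempty, compact, and globally asymptotically stable.
\end{thm}

\begin{proof}
By Lemma \ref{lem:gains}, the continuous functions $V=\z^\top\vh$ and $W=-\z^\top\Q\vh$ are nonnegative on $\Delta$ and vanish exactly on $\mathcal{E}$, which is therefore compact. By (\ref{eq:Q}) and (\ref{eq:key}),
\begin{equation}
\label{eq:Vdot}
\dot V=\z^\top\Q\vh+\z^\top\Q\dot{\vpi}=-W+\dot{\z}^\top\dot{\vpi}.
\end{equation}
Differentiating (\ref{eq:payoff}) gives
\begin{equation}
\label{eq:monotone}
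\dot{\z}^\top\dot{\vpi}=\dot{\x}^\top\Big(\D\vf-\sum_{k\in\mathcal{C}}\mu_k\nabla^2g_k\Big)\dot{\x}-\dot{\x}^\top(\D\vg)^\top\dot{\vmu}+\dot{\vmu}^\top(\D\vg)\dot{\x}\leq0,
\end{equation}
because the last two terms cancel and the $g_k$ are convex. Hence, $\dot V\leq-W\leq0$.

Fix any solution. Since $V\geq0$, we have $\int_0^\infty W\,dt<\infty$. As $\Delta$ is compact, the solution has a limit point $\z^*$ with $W(\z^*)=0$. Thus, $\z^*\in\mathcal{E}$, and the nonincreasing function $V(\z(t))$ tends to $V(\z^*)=0$. Finally, let $U$ be an open neighborhood of $\mathcal{E}$. Since $\Delta\setminus U$ is compact, $U$ contains $\{\z\in\Delta:V(\z)<\varepsilon\}$ for some $\varepsilon>0$. This set is a neighborhood of $\mathcal{E}$ in $\Delta$ that no solution leaves and that every solution enters.
\end{proof}

\begin{rem}
\label{rem:rest}
Theorem \ref{thm:stability} covers every contractive game: apply the definition to $\x(t+s)$ and $\x(t)$, divide by $s^2$, and let $s\downarrow0$. Moreover, for any $\vf$, Lemma \ref{lem:gains} shows that $\mathcal{E}$ is the set of rest points, as stated in \cite[Theorem 3.1]{source}. Indeed, on $\mathcal{E}$ the rows of $\Q$ with $z_i>0$ vanish, so $\dot{\z}=\mathbf{0}$, while off $\mathcal{E}$ we have $\dot{\z}^\top\vh=-W<0$.
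\end{rem}

\begin{rem}
\label{rem:comparison}
Four parts of the earlier proofs are removed.
\begin{enumerate}
\item In \cite{source} and \cite{hs}, the partial derivatives of $V$ are computed, and double sums are reindexed until the vector field reappears. Here, (\ref{eq:Vdot}) only reads $\z^\top(\Q\dot{\vpi})$ as $(\z^\top\Q)\dot{\vpi}$.
\item Those proofs sign a triple sum by a three-case comparison of payoffs, and then need the zero set of $V$, the zero set of $\dot V$, and the set of rest points as further facts. Here, all of this comes from Lemma \ref{lem:gains}, in which the masses $z_i$ play no role.
\item The existence of equilibria is usually imported from a fixed-point, minimax, or duality theorem. Here, it is a by-product of the convergence argument.
\item Optimality in \cite{source} goes through saddle points, strong duality, and a bound on the optimal multipliers. Here, it follows from (\ref{eq:test}).
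\end{enumerate}
\end{rem}

\begin{rem}
\label{rem:credit}
The reasons why $V$ decreases, namely the integrability of the protocols and the opposite ordering of gains and payoffs, are those of \cite{smith} and \cite{hs}. The identity (\ref{eq:key}) is a per-strategy form of condition (P1) in \cite{park}. Counterparts of (\ref{eq:key}) and Lemma \ref{lem:gains} appear in \cite{zusai} for dynamics generated by random switching costs, whose switching rates are monotone. The vector $\vh$ is also used in \cite{kara}. The cancellation in (\ref{eq:monotone}), which occurs in \cite{source} as well, is the monotonicity of saddle operators \cite{rockafellar}. Deducing the existence of equilibria from a differential equation goes back to \cite{bvn}.
\end{rem}

\section{Illustrative examples}
\label{sec:examples}
We now examine the condition on the dual mass in two games that can be checked by hand. In both, $m_{\mathcal{P}}=1$ and there is a single constraint.

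\subsection{A linear game at the critical dual mass}
\label{sec:counterexample}
Let $n=2$, $p(\x)=x_1$, $g_1(\x)=x_1-1/2$, and $\xt=[1/4,3/4]^\top$. Then, $p^*=1/2$ and $\sigma=1/4$, so $\mD=1$ gives equality in (\ref{eq:mass_potential}) and meets all the hypotheses of \cite[Theorem 3.2]{source}. Consider $\x=[1,0]^\top$ and $(\mu_0,\mu_1)=(0,1)$. The primal payoffs are $[0,0]^\top$ and the dual payoffs are $[0,1/2]^\top$. Hence, $(\x,\vmu)\in\mathcal{E}$, although $\x\notin\mathcal{F}$. Since $M=1/4=\sigma\mD$, neither (\ref{eq:mass}) nor (\ref{eq:mass_potential}) can be relaxed to a weak inequality in general. The congestion experiment in \cite[Section 4.1]{source} is not affected, because its dual mass satisfies the strict inequality.

\subsection{Rock-Paper-Scissors with a quadratic constraint}
The experiment in \cite[Section 4.2]{source} uses
\begin{equation*}
\vf(\x)=[2x_3-x_2,\ 2x_1-x_3,\ 2x_2-x_1]^\top,\qquad g_1(\x)=x_1^2+x_2^2-\tfrac{1}{10},\qquad\mD=4.
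\end{equation*}
This game has no potential, and feasibility is observed there numerically. The game is linear, and it is contractive because $\mathbf{d}^\top\vf(\mathbf{d})=-\|\mathbf{d}\|^2/2$ whenever $d_1+d_2+d_3=0$. Take $\xt=[1/5,0,4/5]^\top$, so that $\sigma=3/50$. Every $\w\in\mathcal{F}$ has $w_1<1/3$, and substituting $w_3=1-w_1-w_2$ gives
\begin{equation*}
(\w-\xt)^\top\vf(\w)=\big(w_1-\tfrac15\big)(2-w_1)-w_2(w_1+w_2)\leq\tfrac29<\tfrac{6}{25}=\sigma\mD.
\end{equation*}
By Theorems \ref{thm:feasibility} and \ref{thm:stability}, all the equilibria are feasible and every solution converges to $\mathcal{E}$, for all admissible protocols.

\section{Concluding remarks}
\label{sec:conclusion}
We have derived the stability theorem of \cite{source}, together with the existence of equilibria, from the equations $\dot{\z}=\Q^\top\z$ and $\dot{\vh}=\Q\dot{\vpi}$ and one sign lemma. Feasibility and optimality follow from the equilibrium condition and convexity, under a strict bound on the dual mass, and the feasibility argument needs no potential. As in \cite{source}, the constraints are guaranteed only in the limit, and convergence is to the set $\mathcal{E}$. We have not addressed whether each solution converges to a single point when $\mathcal{E}$ is not a singleton.

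\begin{thebibliography}{99}

\bibitem{arcak}
M.~Arcak and N.~C. Martins.
\newblock Dissipativity tools for convergence to Nash equilibria in population games.
\newblock {\em arXiv:2005.03797}, 2020.

\bibitem{bertsekas}
D.~P. Bertsekas.
\newblock A note on error bounds for convex and nonconvex programs.
\newblock {\em Computational Optimization and Applications}, 12:41--51, 1999.

\bibitem{bvn}
G.~W. Brown and J.~von Neumann.
\newblock Solutions of games by differential equations.
\newblock In {\em Contributions to the Theory of Games I}, pages 73--79. Princeton University Press, 1950.

\bibitem{fox}
M.~J. Fox and J.~S. Shamma.
\newblock Population games, stable games, and passivity.
\newblock {\em Games}, 4(4):561--583, 2013.

\bibitem{hs}
J.~Hofbauer and W.~H. Sandholm.
\newblock Stable games and their dynamics.
\newblock {\em Journal of Economic Theory}, 144(4):1665--1693, 2009.

\bibitem{kara}
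S.~Kara and N.~C. Martins.
\newblock Pairwise comparison evolutionary dynamics with strategy-dependent revision rates: Stability and $\delta$-passivity (expanded version).
\newblock {\em arXiv:2107.02835}, 2021.

\bibitem{source}
J.~Martinez-Piazuelo, N.~Quijano, and C.~Ocampo-Martinez.
\newblock Primal-dual evolutionary dynamics for constrained population games.
\newblock {\em arXiv:2008.09089}, 2020.

\bibitem{equality}
J.~Martinez-Piazuelo, N.~Quijano, and C.~Ocampo-Martinez.
\newblock A payoff dynamics model for equality-constrained population games.
\newblock {\em IEEE Control Systems Letters}, 6:530--535, 2022.

\bibitem{park}
S.~Park, J.~S. Shamma, and N.~C. Martins.
\newblock Passivity and evolutionary game dynamics.
\newblock In {\em Proceedings of the IEEE Conference on Decision and Control}, pages 3553--3560, 2018. arXiv:1803.07744.

\bibitem{rockafellar}
R.~T. Rockafellar.
\newblock Monotone operators associated with saddle-functions and minimax problems.
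\newblock In {\em Nonlinear Functional Analysis}, Proceedings of Symposia in Pure Mathematics 18, Part 1, pages 241--250. American Mathematical Society, 1970.

\bibitem{sandholm}
W.~H. Sandholm.
\newblock {\em Population Games and Evolutionary Dynamics}.
\newblock MIT Press, 2010.

\bibitem{smith}
M.~J. Smith.
\newblock The stability of a dynamic model of traffic assignment: an application of a method of Lyapunov.
\newblock {\em Transportation Science}, 18(3):245--252, 1984.

\bibitem{zangwill}
W.~I. Zangwill.
\newblock Non-linear programming via penalty functions.
\newblock {\em Management Science}, 13(5):344--358, 1967.

\bibitem{zusai}
D.~Zusai.
\newblock Gains in evolutionary dynamics: A unifying and intuitive approach to linking static and dynamic stability.
\newblock {\em arXiv:1805.04898}, version of April 2020.

\end{thebibliography}

\end{document}
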